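# Sparse Recovery from Limited Independence: the Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees of stable and robust sparse recovery (SRSR) derived from deviation inequalities use only the law of $r$ columns of the sensing matrix at a time. This article determines what such information implies in the Gaussian case. For sparsity $s$, dimension $p$ with $\log s=o(\log p)$, and $r\to\infty$, the worst-case threshold is $\Phi(r/s)\,s\log p$ measurements, where $\Phi$ is explicit. Above it, every matrix with $r$-wise independent Gaussian columns satisfies SRSR with high probability. Below it, some such matrix fails with probability one. We also find the threshold for fixed $r$, the worst-case Restricted Isometry Constants, and the exact worst-case error exponent, the latter even when $p/s$ grows slowly. The main tool is a converse to the union bound for $r$-wise independent variables on an arbitrary space.

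## 1. Introduction

### 1.1. Stable and Robust Sparse Recovery (SRSR) under limited independence

Compressed Sensing estimates $x_0\in\mathbb R^p$ from $n\ll p$ measurements $Mx_0+\mathbf e$, where $\|\mathbf e\|_2\le\eta$, by
$$\hat x\in\arg\min\{\|x\|_1:\ \|Mx_0+\mathbf e-Mx\|_2\le\eta\}.$$
Write $\sigma_s(x_0)_1$ for the $\ell_1$-distance from $x_0$ to the $s$-sparse vectors. The matrix $M$ satisfies *SRSR of order $s$*, with constants $C$ and $D$, if every minimizer satisfies
$$\|x_0-\hat x\|_1\le C\sigma_s(x_0)_1+D\sqrt s\,\eta,\qquad \|x_0-\hat x\|_2\le \frac{C}{\sqrt s}\sigma_s(x_0)_1+D\eta$$
for all $x_0$, $\mathbf e$ and $\eta$. We say that $M$ *fails* if some $s$-sparse vector is not the unique minimizer when $\eta=0$. Failure rules out SRSR with any constants.

Dallaporta and De Castro [9] derive SRSR from deviations of extreme eigenvalues. They point out that the entries of $M$ need not be independent, and their proof uses only the law of the submatrices with $2s$ columns. This suggests the class
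$$\mathcal G_r:=\{\text{random }(n\times p)\text{ matrices in which any }r\text{ columns are independent }\mathcal N(0,I_n/n)\}.$$
As $p/s\to\infty$, their Gaussian bound gives SRSR throughout $\mathcal G_{2s}$ from about $32.5\,s\log(p/s)$ measurements. One may wonder what the best possible argument would give from the same hypothesis.

*How many measurements are needed for SRSR to hold for every matrix in $\mathcal G_r$?*

### 1.2. Main Result: the Phase Transition on SRSR

Throughout, $t:=r/s$ and $h(x):=x-1-\log x$. We define a rate function $\psi$ by $\psi(t):=\log t$ for $t\ge3/2$. For $0<t<3/2$, let $a\in\big(\frac13,\frac{5-\sqrt{17}}2\big)$ be the unique solution of
$$t=\frac{2(2-5a+a^2)}{(1-2a)(1+a)^2},\tag{1.1}$$
and set $u:=t(1+a)/2$ and $\psi(t):=h(1-au)+(1-2a)u^2$. The function $\psi$ is continuous, and $\psi(t)\asymp t^2$ on bounded intervals. Finally, set
$$\Phi(t):=\frac{2t}{\psi(t)}\quad\text{for }t\le e,\qquad\Phi(t):=2e\quad\text{for }t\ge e.$$

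**Theorem 1.** *Let $r,s\to\infty$ with $t$ bounded and $\log s=o(\log p)$. Fix $\varepsilon\in(0,1)$.*

*(i) If $n\ge(1+\varepsilon)\Phi(t)\,s\log p$, then every $M\in\mathcal G_r$ satisfies SRSR of order $s$ with probability tending to one. The constants $C,D$ depend only on $\varepsilon$.*

*(ii) If $n\le(1-\varepsilon)\Phi(t)\,s\log p$ and $s$ is large, then some $M\in\mathcal G_r$ fails with probability one.*

For $r=2s$, the threshold is $4s\log_2p\simeq5.77\,s\log p$. No argument based on the law of $2s$ columns can improve on it. The constant $2e\simeq5.44$, found by Donoho and Tanner [12] for iid matrices, is reached exactly when $r/s\ge e$. When $r=o(s)$, the threshold is
$$n\sim\frac{71+17\sqrt{17}}8\cdot\frac{s^2\log p}r.$$
In this range, $r$-wise independence improves on the quadratic bottleneck by a factor of order $r$ and no more.

### 1.3. Byproduct Result: the Worst-Case Restricted Isometry Constants

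The Restricted Isometry Constants (RICs) of order $s$ are the least $\mathfrak c_{\min},\mathfrak c_{\max}\ge0$ such that $1-\mathfrak c_{\min}\le\|Mx\|_2^2\le1+\mathfrak c_{\max}$ for all $s$-sparse unit vectors $x$.

**Theorem 2.** *Let $r\to\infty$, $r\le s$, $\log s=o(\log p)$ and $n\asymp s^2\log(p)/r$. Define $\theta_\pm>0$ by $h(1\pm\theta_\pm)=2r\log(p)/n$, and set*
$$\Psi_{\max}:=\theta_+/t,\qquad\Psi_{\min}:=\min(1,\theta_-/t).$$
*Fix $\varepsilon>0$. Every $M\in\mathcal G_r$ satisfies $\mathfrak c_{\max}\le\Psi_{\max}+\varepsilon$ and $\mathfrak c_{\min}\le\Psi_{\min}+\varepsilon$ with probability tending to one. For large $s$, some $M\in\mathcal G_r$ satisfies $\mathfrak c_{\max}\ge\Psi_{\max}-\varepsilon$ and $\mathfrak c_{\min}\ge\Psi_{\min}-\varepsilon$ almost surely.*

### 1.4. From marginal laws to counterexamples

It is easy to plant a bad kernel vector in $O(s)$ columns of a Gaussian matrix. Doing so perturbs the marginals, and the other columns must cancel this perturbation exactly. We show that they can, provided that each group of $j\le r$ planted columns has density at most $p^{(1-\varepsilon)j}$ with respect to the Gaussian law.

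The problem then reduces to finding a bad covariance matrix whose small principal submatrices have the least relative entropy. The optimal one has two blocks, and a matching recovery argument proves its optimality.

### 1.5. Previous works on limited independence and RICs

For iid Gaussian matrices, Blanchard, Cartis and Tanner [5] bound the RICs by a union bound, and Bah and Tanner [2] improve these bounds using larger submatrices. Limited independence of the *entries* has been used to save random bits, see [3, 20] and the references therein. These works give sufficient conditions without sharp constants. We know of no earlier converse for $\mathcal G_r$.

Cai and Zhang [8] and Zhang and Li [21] found the sharp deterministic conditions on the isometry constant of order $ts$. We borrow from them the averaging over subsets of the support and, from [8], the enlargement of the support. Koiran and Zouzias [16] bound RICs of order $s$ by those of order $r$. Theorem 2 shows that their bound is asymptotically attained in $\mathcal G_r$.

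The closest lower bound is due to Ding, Kunisky, Wein and Bandeira [11]. They plant a sparse negative spike and show that its likelihood ratio, projected on degree $o(s^2/n)$, stays bounded in $L^2$. We also plant through the covariance of the rows. In our setting the marginals must match exactly, up to order $r\asymp s^2\log(p)/n$.

Duality for bounded independence is classical [4], and so is the correction of almost independent bits [1, 19]. Our hypothesis (2.1) below is an analogue, truncated at order $r$, of the spread condition used in [15]. Its analysis combines a square function estimate in the spirit of Bourgain [7] with Markov's inequality applied to the noise operator, as in [13].

### 1.6. Outline

Section 2 states the planting theorem, the error exponent and the results for fixed $r$, and ends with a summary of the thresholds. Appendix A contains the proofs. Appendix B collects the elementary properties of $\psi$.

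## 2. From marginal laws to sharp SRSR bounds

### 2.1. Using bounded marginal densities

Let $\mu$ be a probability measure on a Polish space $\Omega$. Consider $p$ variables that are $r$-wise independent with marginal $\mu$. For $j\le r$, they contain a $j$-tuple from a set $A$ with probability at most $p^j\mu^{\otimes j}(A)$. The next result is a converse.

**Theorem 3.** *Let $1\le r\le m$ and $K,R\ge1$. Let $\nu$ be a probability measure on $\Omega^m$ whose marginals satisfy*
$$\nu_J\le KR^{|J|}\mu^{\otimes J}\qquad\text{for all }|J|\le r.\tag{2.1}$$
*There is a universal constant $C_1$ such that the following hold.*

*(a) If $p\ge Rm^2/r$, there is an $r$-wise independent law on $\Omega^p$, with marginal $\mu$, that dominates $C_1^{-r}K^{-1}\Pi$. Here $\Pi$ is the law of a uniformly shuffled sample from $\nu\otimes\mu^{\otimes(p-m)}$.*

*(b) If $K=1$ and $p\ge C_1Rm^2r^4$, there is a random $Z\in\Omega^{p-m}$, independent of $Y\sim\nu$, such that the uniform shuffle of $(Y,Z)$ is $r$-wise independent with marginal $\mu$.*

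### 2.2. The worst-case probability of failure

Set $L:=\log(p/s)$ and consider the regime
$$r\to\infty,\qquad t\text{ bounded},\qquad L\to\infty,\qquad|\log t|=o(L).\tag{R}$$
It contains the regime of Theorem 1. When $r\asymp s$, it allows $p/s$ to grow arbitrarily slowly. Hence it covers the proportional growth model of [5, 9] in the limit $n/p\to0$.

**Theorem 4.** *Assume* (R) *and $n=O(s^2L/r)$. Set*
$$t_*:=\min\Big\{t,\ \max\Big(e,\frac n{2sL}\Big)\Big\},\qquad\mathcal E:=\Big(\frac n2\psi(t_*)-t_*sL\Big)_+.$$
*For every $\varepsilon>0$ there are constants $C,D$ such that, for large $s$:*

*(i) every $M\in\mathcal G_r$ satisfies SRSR with probability at least $1-e^{-\mathcal E+\varepsilon rL}$;*

*(ii) some $M\in\mathcal G_r$ fails with probability at least $e^{-\mathcal E-\varepsilon rL}$.*

For instance, the worst-case probability of failure in $\mathcal G_{2s}$ is $\min\{1,(p/s)^{2s}2^{-n/2}\}\,e^{o(sL)}$.

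### 2.3. Fixed independence and polynomial dimension

For $r\ge2$, define
$$w_r:=\min_{a,b\ge0,\ a+b=1}\ \max_{0\le i\le r}\Big[\binom i2a^2+i(r-i)b^2\Big].$$

**Theorem 5.** *Fix $r\ge2$ and let $s\to\infty$ with $\log s=o(\log p)$. Then both statements of Theorem 1 hold with threshold $(2r/w_r)\,s^2\log p$.*

For polynomial $p$, we have the following non-asymptotic bound.

**Proposition 6.** *There is a universal constant $C_2$ such that, if $2\le r\le s$ and*
$$n\le\frac{4s^2}r\log\frac p{C_2r^3s^3},$$
*then some $M\in\mathcal G_r$ almost surely has $2s$ columns that sum to zero. No decoder can then recover all $s$-sparse vectors.*

Conversely, $O(s^2\log(p)/r)$ measurements suffice, by Lemma 9 below and [17, Corollary 3.4]. So this order is optimal for all $2\le r\le s$ once $p\ge s^7$ and $s$ is large.

### 2.4. Thresholds on SRSR

| Independence $r$ | Threshold on $n$ |
|---|---|
| $2$ | $16\,s^2\log p$ |
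| $3$ | $8\,s^2\log p$ |
| $1\ll r\ll s$ | $\simeq17.64\,(s^2/r)\log p$ |
| $s$ | $\simeq13.05\,s\log p$ |
| $2s$ | $4s\log_2p$ |
| $es\le r=O(s)$ | $2e\,s\log p$ |

**Remark.** Almost sure failure at the sharp constant is proved only for $\log s=o(\log p)$. In the rest of (R) we obtain the exact exponent, and we do not know whether the probability of failure can approach one just below the threshold. The counterexamples are not explicit.

## Appendix A. Proofs of the main results

Below, $\|\cdot\|$ is the Euclidean or operator norm, $M_J$ is a column submatrix and $G_J$ is a principal submatrix. The constant $C$ may change from line to line. We attach parameters to each $t$:

- for $t<3/2$, take $a,u$ from Section 1.2 and set $b:=1-a$, $v:=t-u$, $q:=1-au$, $c:=-b^2u/q$;
- for $t\ge3/2$, set $b:=1/t$, $a:=1-b$, $c:=-b$.

### A.1. Proof of Theorem 3

Averaging over permutations, we may assume that $\nu$ is exchangeable. Write $\nu_j$ for its $j$-dimensional marginal. For $N\ge r$, let $V_N\subset L^1(\mu^{\otimes N})$ consist of the functions
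$$P=\sum_{j=0}^rP_j,\qquad P_j(x)=\sum_{I\subset[N],\,|I|=j}f_j(x_I).$$
Here $f_0$ is a constant, and the other kernels $f_j$ are bounded, symmetric and have zero $\mu$-integral in each variable.

By Hoeffding's decomposition, $V_p$ contains the symmetrization of every bounded function of $r$ coordinates. Hence an exchangeable $X\in\Omega^p$ is $r$-wise independent with marginal $\mu$ as soon as
$$\mathbb EP(X)=f_0\qquad\text{for all }P\in V_p.\tag{A.1}$$

**Lemma 7.** *Let $1\le j\le r$ and $N\ge Rr$. If a probability measure $\omega$ on $\Omega^j$ satisfies (2.1), then for all $P\in V_N$,*
$$\int|f_j|\,d\omega\le K\Big(\frac{C_0Rr^4}{Nj^3}\Big)^{j/2}\|P\|_{L^1},$$
*where $C_0$ is universal.*

*Proof.* Let $X\sim\mu^{\otimes N}$.

*Step 1.* Resampling each coordinate with probability $1-\rho$ is an $L^1$ contraction that maps $P$ to $\sum_i\rho^iP_i$. So the polynomial $\rho\mapsto\sum_i\rho^i\,\mathbb E[P_i\operatorname{sign}P_j]$ is bounded by $\|P\|_{L^1}$ on $[0,1]$. Its $j$-th coefficient is $\|P_j\|_{L^1}$.

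V. Markov's inequality [6] states that a polynomial of degree at most $r$, bounded by $1$ on $[-1,1]$, has $j$-th derivative bounded there by $r^{2j}/(2j-1)!!$. After rescaling, it gives
$$\|P_j\|_{L^1}\le\frac{(2r)^{2j}}{(2j)!}\|P\|_{L^1}\le(er/j)^{2j}\|P\|_{L^1}.$$

*Step 2.* Choose disjoint blocks $A_1,\dots,A_j\subset[N]$ of size $d=\lfloor N/j\rfloor$. The indices $\mathbf i,\mathbf k$ range over $A_1\times\dots\times A_j$. Given signs $(\epsilon_i)$, let $E_l^\pm$ integrate out the variables of $A_l$ that have sign $\pm$. The operator $E_l^--E_l^+$ kills the terms of $P_j$ that miss $A_l$, so
$$\prod_{l=1}^j(E_l^--E_l^+)P_j=\sum_{\mathbf i}\epsilon_{i_1}\cdots\epsilon_{i_j}f_j(X_{\mathbf i}).$$
The left side has $L^1$ norm at most $2^j\|P_j\|_{L^1}$. By Bonami's lemma [18] and Hölder's inequality, the $L^2$ norm of a polynomial of degree $j$ in random signs is at most $3^j$ times its $L^1$ norm. Averaging over the signs gives
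$$\mathbb E\Big(\sum_{\mathbf i}f_j(X_{\mathbf i})^2\Big)^{1/2}\le6^j\|P_j\|_{L^1}.$$

*Step 3.* Let $g\le KR^j$ be the density of $\omega$, and set $W:=\sum_{\mathbf k}g(X_{\mathbf k})^2$. If $\mathbf k$ and $\mathbf i$ agree in exactly $l$ places, then $\mathbb E[g(X_{\mathbf k})\mid X_{\mathbf i}]\le KR^l$. Since $R\le2d$,
$$\mathbb E[W\mid X_{\mathbf i}]\le K^2R^j(d+R)^j\le K^2(3Rd)^j=:w.$$
Thus $\mathbb P(W\le2w\mid X_{\mathbf i})\ge1/2$. By the Cauchy–Schwarz inequality,
$$\frac{d^j}2\int|f_j|\,d\omega\le\mathbb E\Big[\mathbf 1_{W\le2w}\sum_{\mathbf i}|f_j(X_{\mathbf i})|g(X_{\mathbf i})\Big]\le\sqrt{2w}\;\mathbb E\Big(\sum_{\mathbf i}f_j(X_{\mathbf i})^2\Big)^{1/2}.$$
Combine the three steps with $d\ge N/(2j)$. ∎

*Proof of (a).* We have $\int P\,d\Pi=f_0+\sum_{j\ge1}\binom mj\int f_j\,d\nu_j$. Apply Lemma 7 with $N=p\ge Rm^2/r$. Using $\binom mj\le(em/j)^j$ and $(r/j)^j\le e^r$, we get
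$$\Big|\int P\,d\Pi\Big|\le\Big[1+K\sum_{j=1}^r\Big(\frac{e^2C_0r^5}{j^5}\Big)^{j/2}\Big]\|P\|_{L^1}\le H\|P\|_{L^1},\qquad H:=C_1^rK.$$
By the Hahn–Banach theorem, there is a function $\varphi$ with $|\varphi|\le H$ such that $\int P\,d\Pi=\int P\varphi\,d\mu^{\otimes p}$ on $V_p$. We may symmetrize $\varphi$. The measure $(1-\varphi/H)\mu^{\otimes p}+\Pi/H$ is then nonnegative and exchangeable, and it satisfies (A.1). Taking $P=1$ shows that it has mass one.

*Proof of (b).* Put $N=p-m$. For $P\in V_p$, the function $\bar P(z):=\mathbb EP(Y,z)$ belongs to $V_N$, with kernels
$$\bar f_j=f_j+\sum_{l=1}^{r-j}\binom ml\int f_{j+l}(\cdot,y)\,\nu_l(dy).$$
This system is triangular. Its finite Neumann series gives
$$f_0-\bar f_0=\sum_{j=1}^r\ \sum_{\substack{k\ge1,\ l_1,\dots,l_k\ge1\\ l_1+\dots+l_k=j}}(-1)^k\prod_{i=1}^k\binom m{l_i}\int\bar f_j\,d(\nu_{l_1}\otimes\dots\otimes\nu_{l_k}).$$
Each product measure satisfies (2.1) with $K=1$. The coefficients at level $j$ have total absolute value at most $(2m)^j$. For $C_1$ large enough, Lemma 7 yields
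$$|f_0-\bar f_0|\le\sum_{j\ge1}\Big(\frac{4C_0Rm^2r^4}N\Big)^{j/2}\|\bar P\|_{L^1}\le\frac12\|\bar P\|_{L^1}.$$
By Hahn–Banach, there is $\varphi$ with $|\varphi|\le1/2$ such that $f_0=\int\bar P\,(1+\varphi)\,d\mu^{\otimes N}$ for all $P\in V_p$. Taking $P=1$ shows that $1+\varphi$ is a probability density. Draw $Z$ from it, independently of $Y$. Then $\mathbb EP(Y,Z)=f_0$, which is (A.1) for the shuffle. ∎

### A.2. Planting a Gaussian matrix

From now on, $\mu=\mathcal N(0,I_n/n)$.

**Lemma 8.** *Let $2\le r\le m$. Let $G$ be an $(m\times m)$ positive semidefinite matrix such that $G_J$ is invertible and $\|G_J-I\|_F\le\beta|J|/s$ for $|J|\le r$. Let $Y$ have $n$ independent $\mathcal N(0,G/n)$ rows, and let $0<\lambda\le1/(2\beta t)$.*

*There is an event $E$ of probability at least $3/4$ such that the law $\nu$ of the columns of $Y$, conditioned on any $E'\subset E$ of probability at least $1/2$, satisfies*
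$$\nu_J\le\exp\Big(\frac n2\operatorname{tr}h(G_J)+(\ell+\log2)|J|\Big)\mu^{\otimes J},\qquad\ell:=\frac{\lambda\beta^2nr}{2s^2}+\frac1\lambda\log\frac{2em}r,$$
*for all $|J|\le r$.*

*Proof.* Let $g_J$ be the density of $Y_J$ with respect to $\mu^{\otimes J}$, and set $\theta=\lambda r/|J|$. Then $\theta\|G_J-I\|_F\le\lambda\beta t\le1/2$. A Gaussian integral, and the bound $h(1+x)\le x^2$ for $|x|\le1/2$, give
$$\log\mathbb E\,g_J(Y_J)^\theta=\frac{n\theta}2\operatorname{tr}h(G_J)+\frac n2\operatorname{tr}h\big(I-\theta(G_J-I)\big)\le\frac{n\theta}2\operatorname{tr}h(G_J)+\frac n2(\lambda\beta t)^2.$$
Hence $\log g_J(Y_J)>\frac n2\operatorname{tr}h(G_J)+\ell|J|$ has probability at most $(2em/r)^{-r}$. There are at most $(em/r)^r$ nonempty sets $J$. Let $E$ be the event that this happens for none of them. Conditioning on $E'$ at most doubles the truncated densities. ∎

Suppose that $\beta,t=O(1)$, $m=O(s)$, $n=O(s^2L/r)$ and $1+|\log t|=o(L)$. Letting $\lambda\to0$ slowly, we obtain
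$$\nu_J\le\exp\Big(\frac n2\operatorname{tr}h(G_J)+o(L)|J|\Big)\mu^{\otimes J}.\tag{A.2}$$

### A.3. Proof of Theorems 1(ii) and 4(ii)

For Theorem 1, put $t_*=\min(t,e)$. In both cases, let $a,b,c$ be the parameters attached to $t_*$. Fix a small $\delta>0$ and set
$$m':=\lceil s/\max(b+c,\delta)\rceil,\qquad c':=s/m'-b.$$
Then $|c'-c|\le\delta+o(1)$, and $r<m'=O_\delta(s)$ by (B.2). On an index set $S\sqcup T$ with $|S|=s$ and $|T|=m'$, define
$$G:=I-\frac1s\begin{pmatrix}a\,\mathbf 1\mathbf 1^\top&b\,\mathbf 1\mathbf 1^\top\\ b\,\mathbf 1\mathbf 1^\top&c'\,\mathbf 1\mathbf 1^\top\end{pmatrix},\qquad m:=s+m'.$$
This matrix annihilates $x=(\mathbf 1_S/s,\mathbf 1_T/m')$. Its other eigenvalues are $b(1+m'/s)$ and $1$, so it is positive semidefinite. In Lemma 8 we have $Yx=0$ almost surely. The vectors $x_S$ and $-x_T$ have the same $\ell_1$-norm and the same measurements. Therefore any matrix containing the columns of $Y$ fails.

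For $|J|\le r$, put $(\xi,\zeta)=(|J\cap S|,|J\cap T|)/s$. Then $\operatorname{tr}h(G_J)=\Gamma_{c'}(\xi,\zeta)$, where
$$\Gamma_c(\xi,\zeta):=-a\xi-c\zeta-\log\Delta_c,\qquad\Delta_c:=(1-a\xi)(1-c\zeta)-b^2\xi\zeta.$$
We can rewrite
$$\Delta_c=(1-a\xi)\big(1-(b+c)\zeta\big)+b\zeta(1-\xi).\tag{A.3}$$
By (B.2), this determinant is bounded away from zero for all parameters between $c$ and $c'$, uniformly in small $\delta$. It follows that $\partial_c\Gamma_c=\zeta^2\big(c(1-a\xi)+b^2\xi\big)/\Delta_c=O(\zeta^2)$. Since $n\zeta^2=O(|J|L)$, the bound (A.2) with $\beta=1$ gives, for large $s$,
$$\nu_J\le\exp\Big(\frac n2\Gamma_c(\xi,\zeta)+C\delta|J|L\Big)\mu^{\otimes J},\tag{A.4}$$
where $C$ does not depend on $\delta$.

*Theorem 1(ii).* Lemma 12 gives $\frac n2\Gamma_c\le n|J|/(s\Phi(t))\le(1-\varepsilon)|J|\log p$. For small $\delta$, (2.1) therefore holds with $K=1$ and $R=p^{1-\varepsilon/2}$. Since $m^2r^4=p^{o(1)}$, Theorem 3(b) applies.

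*Theorem 4(ii).* Put $\bar n=n/(2sL)$ and $\rho=\xi+\zeta\le t$. We claim that
$$\bar n\,\Gamma_c-\rho\le\big(\bar n\psi(t_*)-t_*\big)_+.$$
If $t\le e$, Lemma 12 bounds the left side by $\frac\rho t(\bar n\psi(t)-t)$. If $t>e$, it gives the bound $\bar n(\log t_*-1)+\rho(\bar n/t_*-1)$. This is nonpositive when $\bar n\le e$. It equals $\bar n\log t_*-t_*$ when $e<\bar n\le t$. It is largest at $\rho=t=t_*$ when $\bar n>t$. The claim follows.

By (A.4), we get $\nu_J\le\exp(\mathcal E+|J|L+C\delta rL)\mu^{\otimes J}$. Take $R=pr/m^2$, so that $\log R=L+o(L)$. Then (2.1) holds with $K=\exp(\mathcal E+2C\delta rL)$. Apply Theorem 3(a) and choose $\delta$ small. ∎

### A.4. Proof of Theorems 1(i) and 4(i)

By [14, Theorem 4.22], SRSR follows from the robust null space property
$$\|x_S\|\le\frac\kappa{\sqrt s}\|x_{S^c}\|_1+\tau\|Mx\|\qquad\text{for all }x\in\mathbb R^p,\tag{A.5}$$
where $S$ indexes the $s$ largest entries of $x$ in magnitude and $\kappa<1$. The constants $C,D$ depend only on $\kappa$ and $\tau$.

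Set $F(\alpha,\chi):=h(\alpha)+\chi^2/\alpha$, with $F(0,\chi)=\infty$. Let $\mathcal A(\Lambda)$ be the event that
$$F\big(\|My\|^2,\|M_J^\top My\|\big)\le\Lambda$$
for all disjoint $I,J$ with $|I|+|J|\le r$ and all unit vectors $y$ supported on $I$.

**Lemma 9.** *For $\varepsilon\in(0,1)$ and $\Lambda_0>0$, there is $C$ such that for all $0<\Lambda\le\Lambda_0$ and $M\in\mathcal G_r$,*
$$\mathbb P(\mathcal A(\Lambda)^c)\le(Cp/r)^re^{-(1-\varepsilon)n\Lambda/2}.$$

*Proof.* We may assume $n\Lambda\ge(1+\Lambda_0)r$. There are at most $(2ep/r)^r$ pairs with $|I|+|J|=r$. Fix one.

For fixed $y$, write $(\alpha,\chi)$ for the arguments of $F$. Then $n\alpha$ and $n\chi^2/\alpha$ are independent chi-square variables with $n$ and $|J|$ degrees of freedom. Since $\mathbb P(h(\alpha)\ge x)\le2e^{-nx/2}$, Chernoff's bound gives $\mathbb P(F\ge x)\le C^re^{-(1-\varepsilon/2)nx/2}$.

By the Davidson–Szarek inequality [10], the singular values of $M_{I\cup J}$ lie within $\sqrt{r/n}+\sqrt\Lambda\le2\sqrt\Lambda$ of $1$, except with probability $2e^{-n\Lambda/2}$. In that case, $y\mapsto(\alpha,\chi)$ is $C\sqrt\Lambda$-Lipschitz on the unit sphere. Moreover $\min(F,\Lambda_0)^{1/2}$ is Lipschitz, because $F$ is smooth on $\{\alpha>0\}$, has compact sublevel sets there, and has a single nondegenerate zero.

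So if $F>\Lambda$ for some $y$, then $F\ge(1-\varepsilon/2)\Lambda$ at some point of a fixed net of size $C^r$. A union bound concludes. ∎

We also use an elementary inequality. If $\|z\|_\infty\le\theta$ and $\|z\|_1\le j\theta$ for an integer $j$, then
$$|\langle w,z\rangle|\le\theta\max_J\|w_J\|_1\le\theta\sqrt j\max_J\|w_J\|,\tag{A.6}$$
where $J$ ranges over the subsets of $\operatorname{supp}z$ of size at most $j$.

**Lemma 10.** *Assume* (R) *and fix $\varepsilon\in(0,1/2)$. There are $\kappa<1$ and $\tau$, depending only on $\varepsilon$ and the bound on $t$, such that for large $s$ every $M\in\mathcal G_r$ satisfies (A.5) with probability at least*
$$1-\exp\Big(-(1-2\varepsilon)\frac n2\psi(t)+(1+\varepsilon)rL\Big).$$

*Proof.* We may assume $n\psi(t)\ge2rL$. We work on $\mathcal A((1-\varepsilon)\psi(t))$. Lemma 9 controls its complement, since $(Cp/r)^r=e^{(1+o(1))rL}$.

*Case $t\ge3/2$.* Put $t'=t^{1-\varepsilon}$. If $F(\alpha,\chi)\le\log t'$, then $\alpha\ge1/(et)$ and
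$$\chi^2/\alpha\le\log t'-h(\alpha)=(t'-1)\alpha-h(t'\alpha)\le(1-\varepsilon)(t-1)\alpha.$$
Given $x\ne0$, set $j=r-s$, $\theta=\|x_{S^c}\|_1/j$ and $H=\{l\notin S:|x_l|>\theta\}$. Write $y=x_{S\cup H}$ and $z=x-y$. Then $\|z\|_\infty\le\theta$ and $\|z\|_1\le(j-|H|)\theta$. By (A.6),
$$\|My\|^2=\langle My,Mx\rangle-\langle My,Mz\rangle\le\|My\|\|Mx\|+\theta\sqrt{j(1-\varepsilon)(t-1)}\,\frac{\|My\|^2}{\|y\|}.$$
Multiplying by $\|y\|/\|My\|^2$ gives (A.5) with $\kappa=\sqrt{1-\varepsilon}$ and $\tau=\sqrt{et}$.

*Case $t<3/2$.* Here $u,v\asymp t$ and $\psi(t)\ge uv/4$. By Lemma 11 and homogeneity, for all admissible $I,J$ and all $y$ supported on $I$,
$$\|M_J^\top My\|^2\le2vb\big(\|My\|^2-\|y\|^2\big)+uv\Big(2b-b^2-\frac\varepsilon{12}\Big)\|y\|^2.\tag{A.7}$$

We first set aside the long columns. Let $\mathcal B=\{l:\|M_l\|^2>1+r^{-1/8}t\}$ and $k=\lfloor\sqrt r\rfloor$. Any $k$ columns are independent, so
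$$\mathbb P(|\mathcal B|\ge k)\le\big(p\,e^{-nr^{-1/4}t^2/C}\big)^k.$$
We have $nt^2\ge rL/C$ and $\log p=o(r^{3/4}L)$. Hence this probability is at most $e^{-n\psi(t)}$ for large $s$, and we may assume $|\mathcal B|<k$.

Choose $\kappa<1$ with $81(1-\kappa^3)\le\varepsilon/40$. Write $y=x_S$, $z=x_{S^c}$ and $\alpha=\|My\|^2$. It suffices to show that $\|Mx\|\ge\varepsilon/2200$ whenever $\|y\|=1$ and $\|z\|_1\le\sqrt s/\kappa$.

Set $i=\lceil us\rceil$, $\tilde u=i/s$ and $j=r-i-k$. Then $\tilde u\sim u$, $j\sim vs$ and $j\le s$. Draw a uniform subset $I\subset S$ of size $i$, and put
$$\tilde y:=y_{I\setminus\mathcal B}+\tilde u\,y_{\mathcal B}.$$
This vector has at most $i+k$ nonzero entries. It satisfies $\mathbb E\tilde y=\tilde uy$ and $\mathbb E\|\tilde y\|^2\le\tilde u$. Its covariance is at most $\frac s{s-1}$ times its diagonal part, whose entries are $\tilde u(1-\tilde u)y_l^2\mathbf 1_{l\notin\mathcal B}$. Therefore
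$$\mathbb E\big(\|M\tilde y\|^2-\|\tilde y\|^2\big)\le\tilde u^2(\alpha-1)+\tilde u\Big[\frac s{s-1}(1+r^{-1/8}t)-1\Big]=\tilde u^2\big(\alpha-1+o(1)\big).$$
Since $\|z\|_\infty\le1/\sqrt s$, we can use (A.6) with $\theta=\sqrt s/(\kappa j)$. Together with (A.7), it gives
$$\tilde u^2\langle My,Mz\rangle^2\le\mathbb E\langle M\tilde y,Mz\rangle^2\le\frac{sv\tilde u^2}{\kappa^2j}\Big(2b\alpha-b^2-\frac\varepsilon{12}+o(1)\Big).$$
So, for large $s$ and uniformly in $x$,
$$\kappa^3\langle My,Mz\rangle^2\le2b\alpha-b^2-\frac\varepsilon{13}\le\min\Big(2\alpha,\ \alpha^2-\frac\varepsilon{13}\Big).$$
On the other hand, $|\langle My,Mz\rangle|\ge\alpha-\sqrt\alpha\|Mx\|$. If $\|Mx\|\le1$, the first bound forces $\alpha\le9$. The second then gives $\varepsilon/13\le81(1-\kappa^3)+54\|Mx\|$, which implies the claim. ∎

The classes $\mathcal G_r$ decrease with $r$. Theorem 1(i) follows from Lemma 10 with $\min(r,\lfloor es\rfloor)$ in place of $r$ and $\varepsilon/10$ in place of $\varepsilon$. Theorem 4(i) follows with $\lfloor t_*s\rfloor$ in place of $r$ and a small multiple of $\varepsilon$, since $n\psi(t_*)=O(rL)$. ∎

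### A.5. Proof of Theorem 2

Fix a small $\delta>0$, and note that $\theta_\pm\asymp t$. Apply Lemma 9 with $\Lambda=(1+\delta)2r\log(p)/n$ and use the convexity of $h$. With probability tending to one, all $r$-sparse unit vectors satisfy
$$-(1+\delta)\theta_-\le\|My\|^2-1\le(1+\delta)\theta_+.$$
A union bound also gives $\max_l|\|M_l\|^2-1|=O(\sqrt{\log(p)/n})=o(t)$ with probability tending to one.

Let $y$ be a unit vector supported on a set of size $s$. Let $I$ be a uniform $r$-subset of that set, and put $t'=\frac{r-1}{s-1}\sim t$. Then $\mathbb E\|y_I\|^2=t$ and
$$\mathbb E\big(\|My_I\|^2-\|y_I\|^2\big)=tt'\big(\|My\|^2-1\big)+t(1-t')\sum_ly_l^2\big(\|M_l\|^2-1\big).$$
The upper bounds follow, since $\mathfrak c_{\min}\le1$ always holds.

For the lower bounds, let $G$ be block diagonal with blocks
$$I_s+\frac{(1-\delta)\Psi_{\max}}s\mathbf 1\mathbf 1^\top\qquad\text{and}\qquad I_s-\frac{(1-\delta)\Psi_{\min}}s\mathbf 1\mathbf 1^\top.$$
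Convexity gives $\frac n2\operatorname{tr}h(G_J)\le(1-\delta)|J|\log p$ for $|J|\le r$. In Lemma 8, let $E'$ also require that $\|Yy\|^2$ be within $\delta$ of its mean for the flat unit vector $y$ of each block. By (A.2), Theorem 3(b) applies with $R=p^{1-\delta/2}$. ∎

### A.6. Proof of Theorem 5 and Proposition 6

*Sufficiency in Theorem 5.* Fix a small $\delta>0$, put $G=M^\top M$, and let $|J|=r$. Let $\pi_l$ be the projection on the span of the columns of $J$ that precede $l$. Then
$$\sum_{l<l'\in J}G_{ll'}^2\le\|M_J\|^2\sum_{l\in J}\|\pi_lM_l\|^2.$$
The last sum, multiplied by $n$, is chi-square with $\binom r2$ degrees of freedom. Also $\|G_J-I\|\le\delta/4$ except with probability $2e^{-n/C}$. If $\delta$ is small compared with $\varepsilon$, a union bound shows that, with probability tending to one,
$$\max_l|G_{ll}-1|\le\frac\delta4,\qquad\sum_{l<l'\in J}G_{ll'}^2\le\frac{(1-\delta)^2w_r}{s^2}\quad\text{for all }|J|\le r.\tag{A.8}$$

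Set $\kappa=(1-\delta)/(1-\delta/2)$. As before, let $y=x_S$ and $z=x_{S^c}$ satisfy $\|y\|=1$ and $\|z\|_1\le\sqrt s/\kappa$. The weights $\omega_l=\kappa|z_l|/\sqrt s$ satisfy $\sum_l\omega_l\le1$ and $\omega_l\le1/s$. Define
$$\alpha^2=\sum_{l\ne l'\in S}G_{ll'}^2,\qquad\beta^2=s\sum_{l\notin S}\omega_l\|M_S^\top M_l\|^2.$$
Then $|\|My\|^2-1|\le\delta/4+\alpha$ and $|\langle My,Mz\rangle|\le\beta/\kappa$.

Fix $0\le i\le r$ and draw a uniform $i$-subset of $S$. Independently, draw a subset of $S^c$ of size at most $r-i$ with inclusion probabilities $(r-i)\omega_l$. This is possible because the polytope $\{\pi\in[0,1]^{S^c}:\sum_l\pi_l\le r-i\}$ has integer vertices. Averaging (A.8) over the union of the two sets gives
$$\binom i2\alpha^2+i(r-i)\beta^2\le(1-\delta)^2w_r.$$
Hence $\alpha+\beta\le1-\delta$ by the definition of $w_r$. It follows that $\langle My,Mx\rangle\ge\delta/4$ and $\|My\|^2\le2$. Thus (A.5) holds with $\tau=6/\delta$.

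*Necessity in Theorem 5.* Let $(a,b)$ attain $w_r$. Comparing with $a=b=1/2$ shows that $b>0$. Take $|S|=s$ and $|T|=m'=\lfloor s/b\rfloor$. Let $G$ have unit diagonal and off-diagonal entries
$$-\frac a{s-1}\ \text{ within }S,\qquad-\frac bs\ \text{ between }S\text{ and }T,\qquad-\frac{1-bm'/s}{m'-1}\ \text{ within }T.$$
These entries are nonpositive, and $G$ annihilates the positive vector $x=(\mathbf 1_S/s,\mathbf 1_T/m')$. So $(x_lG_{ll'}x_{l'})$ is a graph Laplacian, and $G$ is positive semidefinite.

If $J$ has $i$ elements in $S$ and $j$ in $T$, with $i+j\le r$, then
$$s^2\operatorname{tr}h(G_J)=\binom i2a^2+ijb^2+o(1)\le\frac{|J|}rw_r+o(1).$$
To see the inequality, view the middle expression as the total edge weight of a graph. Duplicating a vertex of largest weighted degree does not decrease the weight per vertex, and we may repeat this until there are $r$ vertices.

By (A.2), Theorem 3(b) applies with $R=p^{1-\varepsilon/2}$. The resulting matrix fails as in Section A.3. ∎

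*Proposition 6.* Apply Lemma 8 with $m=2s$, $G=I-\frac1{2s}\mathbf 1\mathbf 1^\top$, $\beta=1/2$ and $\lambda=1$. Since $\operatorname{tr}h(G_J)\le|J|^2/(4s^2)$, condition (2.1) holds with $K=1$ and $R=\frac{8es}re^{nr/(4s^2)}$. The columns of $Y$ sum to zero, and Theorem 3(b) concludes. ∎

## Appendix B. Supplement: properties of the rate function

The function $(2-5a+a^2)/(1-2a)$ has derivative $-(1-2a+2a^2)/(1-2a)^2<0$. Hence the right side of (1.1) decreases from $3/2$ to $0$ on the stated interval, and $u$ decreases from $1$ to $0$. For $t<3/2$, substitution gives
$$q=\frac{b^3}{(1-2a)(1+a)},\qquad b^2v=(1-2a)uq,\qquad2q-ub=\frac{ab}{1-2a}.\tag{B.1}$$
In particular $\psi(t)=h(q)+b^2uv/q$. Also $q=1-au\ge b>1/2$, and
$$b+c=\frac{3a-1}{1-a}\in(0,0.57)\quad\text{for }t<\tfrac32,\qquad b+c=0\quad\text{for }t\ge\tfrac32.\tag{B.2}$$

**Lemma 11.** *Let $t<3/2$. If $h(\alpha)\le\psi(t)$, then $\alpha\ge1/3$ and*
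$$\alpha\big(\psi(t)-h(\alpha)\big)\le2vb(\alpha-1)+uv(2b-b^2).$$

*Proof.* The right side is $A\alpha-B$, where $A=2vb$ and $B=vb(2q-ub)$. By (B.1), $B=q(1-q)$. The function $k(\alpha)=h(\alpha)+A-B/\alpha$ satisfies
$$k(q)=\psi(t),\qquad k'(\alpha)=(\alpha-q)(\alpha-1+q)/\alpha^2.$$
Thus $k\ge\psi(t)$ on $[1-q,\infty)$.

Since $a\ge1/3$, the point $\alpha_0:=B/A=\frac{ab}{2(1-2a)}$ satisfies $\alpha_0\ge a\ge\max(1/3,1-q)$. So $h(\alpha_0)=k(\alpha_0)\ge\psi(t)$. As $\alpha_0<1$, the hypothesis forces $\alpha\ge\alpha_0$. Both claims follow. ∎

**Lemma 12.** *Suppose that $t_*=t$ or $e\le t_*\le t$, and let $a,b,c$ be attached to $t_*$. For $0\le\xi\le1$, $\zeta\ge0$ and $\xi+\zeta\le t$,*
$$\Gamma_c(\xi,\zeta)\le\begin{cases}(\xi+\zeta)\,\psi(t_*)/t_*&\text{if }t_*\le e,\\ \log t_*-1+(\xi+\zeta)/t_*&\text{if }t_*\ge e.\end{cases}$$

*Proof.* We have $\Gamma_c=\operatorname{tr}h(I-W)$, where
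$$W=\begin{pmatrix}a\xi&b\sqrt{\xi\zeta}\\ b\sqrt{\xi\zeta}&c\zeta\end{pmatrix}.$$
The matrix $I-W$ is positive definite by (A.3) and (B.2). So $\Gamma_c$ vanishes at the origin and is convex along rays. It suffices to check the sides $\xi+\zeta=t$ and $\xi=1$. We use the bound $e^x\le1+x+x^2$ for $x\le1$.

*Case $t_*\ge3/2$.* On the side $\xi=1$,
$$\Gamma_c(1,\zeta)=\log t_*-1+(1+\zeta)/t_*.$$
This is the second bound. If $t_*=t\le e$, it is at most the first bound, because $1+\zeta\le t$. On the other side, for $w\in[0,1]$,
$$\Gamma_c(1-w,t-1+w)-\Gamma_c(1,t-1)=w-\log\big(1+(t_*+t-2)w+w^2\big)\le0.$$

*Case $t_*=t<3/2$.* Put $\theta=a-c$. Then $\theta q=a+(b-a)u\le b$, so $0<\theta\le b/q\le1$. For $-v\le w\le u$, the identities (B.1) give
$$\Gamma_c(u-w,v+w)=\psi(t)+\theta w-\log\big(1+\theta w+(bw/q)^2\big)\le\psi(t).$$
This settles the side $\xi+\zeta=t$.

The side $\xi=1$ is present only if $t\ge1$, and then $a<2/5$ by (1.1). Since $\Gamma_c(1,\cdot)$ is convex, only the point $(1,0)$ remains. Using $u\ge2t/3$ and $h(1-x)\ge x^2/2$, we obtain
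$$\frac{\psi(t)}t\ge\frac49\Big(\frac{a^2}2+1-2a\Big)>0.12>h(3/5)\ge h(b)=\Gamma_c(1,0).\qquad∎$$
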